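# Undecidability and ∃ℝ-Completeness of Minimal Difference-of-Convex Decompositions via Forced Kinks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complexity of writing a piecewise linear function as a difference of two max-affine functions with as few pieces as possible. We convert any integer polynomial $p$ into a bivariate piecewise linear function and two budgets. For every subring $\mathcal R\subseteq\mathbb R$, a decomposition within the budgets and with slopes in $\mathcal R$ exists if and only if $p$ has a zero over $\mathcal R$. With real slopes, the problem is therefore $\exists\mathbb R$-hard, and we show that it is $\exists\mathbb R$-complete. With integer slopes, the usual setting of tropical rational functions, it is undecidable, even for one fixed pair of budgets. In three variables, the same conclusions hold for the total number of pieces. We also construct functions with integer slopes all of whose minimal decompositions have irrational slopes.

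## 1 Introduction

Every continuous piecewise linear (PL) function $f$ can be written as $g-h$, where $g$ and $h$ are maxima of finitely many affine functions (Melzer, 1986; Kripfganz and Schulze, 1987). Such differences serve as regression models (Siahkamari et al., 2020) and as a tool for analyzing ReLU networks (Zhang et al., 2018; Hertrich et al., 2023). The numbers of pieces of $g$ and $h$ determine the size of the model and the cost of evaluating it. Since the decomposition is not unique, one would like to find a smallest one.

Tran and Wang (2024) studied this task, and Brandenburg, Grillo and Hertrich (2025) state it as their Problem 1.1. The latter point out that no finite procedure was known to find a minimal decomposition. We show that the answer depends on which slopes are allowed. For real slopes a procedure exists, but the task is as hard as solving polynomial systems. For integer slopes no procedure can minimize the number of pieces. Table 1 places these results next to the earlier ones.

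**Table 1.** Results on decompositions with few pieces.

| Setting | Slopes | Result | Reference |
|---|---|---|---|
| $d=1$, special classes for $d=2$ | real | explicit minimal decomposition | Tran and Wang (2024) |
| Kinks confined to a given complex | real | finite search | Brandenburg et al. (2025) |
| Two budgets ($d\ge2$), total budget ($d\ge3$) | real | $\exists\mathbb R$-complete | **This paper** |
| Same | rational | equivalent to Hilbert's tenth problem over $\mathbb Q$ | **This paper** |
| Same | integer | undecidable | **This paper** |

### 1.1 Connection to Tropical Algebra

A max-affine function with nonnegative integer slopes is a tropical polynomial, and its pieces are its essential monomials. A decomposition $f=g-h$ writes $f$ as a tropical fraction. Zhang et al. (2018) showed that these fractions are exactly the functions computed by ReLU networks with integer weights. Our problem thus asks for a shortest numerator and denominator. We return to this reading in Section 6.

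### 1.2 Relevant Work

The two closest papers are those cited above. Tran and Wang (2024) relate minimal representations to the balancing of weighted polyhedral complexes. They solve the problem in one variable and for special bivariate functions, such as the positively homogeneous ones. Brandenburg et al. (2025) show that a proposed extension of this method to higher dimensions fails. They then fix a polyhedral complex that must contain all kinks. The compatible decompositions form a polyhedron, and the minimal ones among them are vertices. To our knowledge, no hardness result was known for the unrestricted problem.

Our main theorem is a universality statement in the tradition of Mnëv (1988). Its form, with one reduction valid over many rings, follows Shitov's (2016) theorem on tensor rank. In learning theory, $\exists\mathbb R$-completeness is known for training neural networks (Abrahamsen et al., 2021; Bertschinger et al., 2023). We do not use those reductions. We do use the classical description of a PL function by a balanced weighted graph; see Maclagan and Sturmfels (2015) and Brandenburg et al. (2025, Section 3).

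### 1.3 Contributions

We give a polynomial-time reduction from polynomial equations to decompositions of bivariate functions (Theorem 4.1). It yields the classification in Table 1 (Corollary 4.2 and Theorem 5.1). We also show that producing any one minimal decomposition in three variables is $\exists\mathbb R$-hard and can require irrational slopes (Theorem 5.2).

The reduction uses the two budgets for different purposes. Concave kinks of $f$ force kinks of $h$, and a tight budget on $h$ makes the strengths of these kinks obey homogeneous linear and quadratic constraints. The budget on $g$ can then be met only if one kink of $h$ cancels a kink of $f$ exactly. This fixes the scale, which is what makes integrality meaningful.

### 1.4 Notation

We write $t_+=\max(t,0)$ and $[m]=\{1,\dots,m\}$. All rings contain $1$. A PL function is continuous and is affine on each of finitely many polyhedra covering $\mathbb R^d$. Its *pieces* are the affine functions that agree with it on a nonempty open set. It has *slopes in $\mathcal R$* if their gradients lie in $\mathcal R^d$. Offsets are unrestricted.

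For a max-affine function $\varphi$, the *order* $|\varphi|$ is the number of pieces. The *cell* of a piece is the closed convex set on which it equals $\varphi$. The *kink set* is the closed set of points near which $\varphi$ is not affine. It is the complement of the union of the cell interiors.

## 2 Problem Statement

A *decomposition* of $f$ is a pair $(g,h)$ of max-affine functions with $f=g-h$. It is *minimal* if no other decomposition has both orders at most as large and one of them smaller.

The input $f$ is given by some decomposition with rational coefficients, and with integer slopes when $\mathcal R=\mathbb Z$. For a subring $\mathcal R\subseteq\mathbb R$ we consider two problems.

- $\mathrm{ORDERS}(\mathcal R)$: given $f,k_1,k_2$, is there a decomposition with slopes in $\mathcal R$, $|g|\le k_1$ and $|h|\le k_2$?
- $\mathrm{TOTAL}(\mathcal R)$: given $f,K$, is there a decomposition with slopes in $\mathcal R$ and $|g|+|h|\le K$?

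Both are easy for $d=1$, where one assigns the convex breakpoints to $g$ and the concave ones to $h$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of systems of integer polynomial equations and inequalities. We use the following known results.

- **(F1)** Deciding whether an integer polynomial has a real zero is $\exists\mathbb R$-complete (see Schaefer and Štefankovič, 2017). Moreover, $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (Canny, 1988).
- **(F2)** A real algebraic solution of a solvable system can be computed. First-order sentences over $\mathbb R$ with a fixed number of variables are decidable in polynomial time (Basu et al., 1996).
- **(F3)** There is a fixed integer polynomial $p(a,X_1,\dots,X_n)$ such that no algorithm decides, given $a\in\mathbb N$, whether $p(a,\cdot)$ has a zero in $\mathbb Z^n$. This is the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993).

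## 3 The Reduction

> **Algorithm 1 (From equations to decompositions)**
>
> **Input:** a circuit with operations $+,-,\times$ and integer constants that computes $p\in\mathbb Z[X_1,\dots,X_n]$.
>
> 1. Rewrite $p=0$ as a system of the form (1).
> 2. Draw the system in the plane as a stack of gates.
> 3. Form the function $f$ and the budgets from (2)–(4).
>
> **Output:** $f,k_1,k_2$.

### 3.1 The system

We use three kinds of homogeneous constraints, where $a$ is a positive integer:

$$v=au,\qquad u=v+3s,\qquad u_0u_3\ge u_1u_2. \tag{1}$$

**Lemma 3.1.** *From the circuit one can compute in polynomial time a system of constraints (1), with distinguished variables $e$ and $X_i^\pm$, such that:*

1. *If $p$ has a zero in $\mathcal R^n$, the system has a solution with values in $\mathcal R\cap[1,\infty)$ and $e=1$.*
2. *For every positive real solution, $\big((X_i^+-X_i^-)/e\big)_{i\in[n]}$ is a zero of $p$.*

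*The values of the circuit's constants affect only the coefficients $a$.*

The proof is in Appendix A.4.

### 3.2 The drawing

Create one *token* for each occurrence of a variable in the system, and one extra token for $e$. Let $m$ be the number of tokens. Place them at the positions $x=1,\dots,m$, called *tracks*. Tokens of the same variable are placed consecutively, and those of $e$ come first.

A *gate* acts on consecutive tracks and consists of segments, called *pins*, in one or two horizontal strips of height one. In each strip we also designate an open horizontal band, its *core*. We describe the gates in local coordinates, with the bottom at $y=0$ and the first track at $x=0$.

**Swap gate.** It acts on two tracks. Its pins join $(0,0)$ to $(1,1)$ and $(1,0)$ to $(0,1)$. The core is $0<y<1$.

**Linear gate.** It acts on $\nu\in\{2,3\}$ tracks and has a rational parameter $\xi\in(0,1)$ with denominator $q$. Put $\eta=1/(2q)$. For $0\le i<\nu$, pins join $(i,0)$ to $(\xi,\eta)$ and $(\xi,1-\eta)$ to $(i,1)$. A vertical pin joins $(\xi,\eta)$ to $(\xi,1-\eta)$. The core is $0<y<1$. The gate will force the values $u_i$ on its tracks to satisfy $\sum_i u_i(\xi-i)=0$. Thus $\nu=2$, $\xi=a/(a+1)$ expresses $u_1=au_0$, and $\nu=3$, $\xi=1/2$ expresses $u_0=u_1+3u_2$.

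**Product gate.** It acts on four tracks, occupies two strips, and will force $u_0u_3\ge u_1u_2$. Let

$$P=(1,\tfrac12),\qquad Q=(2,\tfrac12),\qquad S=(\tfrac32,\tfrac32).$$

Pins join $(0,0)$ and $(1,0)$ to $P$, join $(2,0)$ and $(3,0)$ to $Q$, and join $S$ to $(i,2)$ for $0\le i\le3$. The two cores are $0<y<\frac12$ and $\frac32<y<2$. The kinks of $h$ that leave $P$ and $Q$ are not pinned, so their directions depend on the values $u_i$. The budget will force them to meet by height $1$.

A track on which a gate does not act receives a vertical pin across each strip of that gate. We stack gates upward from $y=0$ in three stages.

1. Apply the linear gate for $u_1=u_0$ to each pair of adjacent tokens of the same variable.
2. Use at most $m^2$ swaps to place the tokens of each constraint consecutively, in the order its gate requires.
3. Apply the gate of each constraint to its tokens.

Let $T$ be the total height. The lines $y=0,1,\dots,T$ are the *levels*. We count the half-planes $y\le0$ and $y\ge T$ as strips too, with cores $-1<y<0$ and $T<y<T+1$. They receive the pins $\{t\}\times[-1,0]$ and $\{t\}\times[T,T+1]$ for $t\in[m]$. One last pin, $\{1\}\times[-3,-2]$, will fix the scale.

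For a strip $\Sigma$, let $n_\Sigma$ be the number of connected components of its core after the pins are removed. It equals $m+2$ for a swap gate, $m+\nu$ for a linear gate, and $m+1$ for every other strip. Set

$$k_2=\sum_\Sigma n_\Sigma. \tag{2}$$

### 3.3 The function

Let $\mathcal D$ be the set of pins. Two pins share at most one point. Each pin $D$ lies on a line $\ell_D=0$, where $\ell_D=x-c_Dy-s_D$ and $c_D$ is an integer. Let $[y_D^-,y_D^+]$ be its range of heights. With $C=1+2\max_D|c_D|$ and $\Gamma=C|\mathcal D|+1$, define

$$f_D=\max\big\{\min(0,\ell_D),\ C(y-y_D^+),\ C(y_D^--y)\big\},\qquad f_0=\sum_{D\in\mathcal D}f_D-\Gamma\sum_{r=0}^T|y-r|. \tag{3}$$

Finally, let $B=k_2(6|\mathcal D|+T+1)^2$ and $y_j=-3+j/(2B+2)$, and put

$$f=f_0+\sum_{j=1}^B(y-y_j)_+,\qquad k_1=B(m+2). \tag{4}$$

## 4 Theoretical Analysis of the Reduction

**Theorem 4.1.** *Algorithm 1 runs in polynomial time. It returns a bivariate PL function $f$ with integer slopes, and budgets $k_1,k_2$ that do not depend on the values of the circuit's constants. Every decomposition $(g,h)$ of $f$ has $|h|\ge k_2$. For every subring $\mathcal R\subseteq\mathbb R$, the following are equivalent:*

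1. *$p$ has a zero in $\mathcal R^n$.*
2. *$f$ has a decomposition with slopes in $\mathcal R$, $|g|\le k_1$ and $|h|\le k_2$.*

The proof is given in Appendix A.1. We make three remarks on the statement.

1. The dimension is the smallest possible, since the problem is easy for $d=1$.
2. One instance serves all rings. For $p=X^2-2$, the budgets can be met with real slopes but not with rational slopes.
3. Few pieces may require very large coefficients. The proof recovers each coordinate of the zero as a difference of two positive slope jumps of $h$. The polynomial $X-2^{2^n}$ has a circuit of size $O(n)$. It gives an input of size $\mathrm{poly}(n)$ for which every decomposition within the budgets has a slope jump above $2^{2^n}$.

Adding matching upper bounds gives the following corollary, proved in Appendix A.3.

**Corollary 4.2.** *Fix a dimension $d\ge2$.*

1. *$\mathrm{ORDERS}(\mathbb R)$ is $\exists\mathbb R$-complete. It is solvable in polynomial time when $k_1,k_2$ are fixed. A minimal decomposition with real algebraic coefficients can be computed.*
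2. *$\mathrm{ORDERS}(\mathbb Q)$ is computably equivalent to deciding whether an integer polynomial has a rational zero.*
3. *$\mathrm{ORDERS}(\mathbb Z)$ is undecidable, even for one fixed pair $(k_1,k_2)$.*

## 5 Total Size and Minimal Decompositions

Theorem 4.1 prescribes both orders. One might hope that the task becomes easier if pieces of $g$ may be traded for pieces of $h$. A third variable rules this out. Both results of this section are proved in Appendix A.5.

**Theorem 5.1.** *Fix $d\ge3$. Then $\mathrm{TOTAL}(\mathbb R)$ is $\exists\mathbb R$-complete, $\mathrm{TOTAL}(\mathbb Q)$ is computably equivalent to deciding whether an integer polynomial has a rational zero, and $\mathrm{TOTAL}(\mathbb Z)$ is undecidable for one fixed $K$.*

The next result covers the weakest version of the task, in which any minimal decomposition is an acceptable answer.

**Theorem 5.2.** *From a circuit for $p$ one can compute in polynomial time a PL function $F$ on $\mathbb R^3$ with integer slopes, and an integer $K$, with the following property. For every minimal decomposition $(G,H)$ of $F$,*

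$$p\text{ has a real zero}\iff\min(|G|,|H|)\le K.$$

*When this holds, $p$ has a zero over the field generated by the slopes of $G$ and $H$.*

For $p=X^2-2$, no minimal decomposition of $F$ has rational slopes. Nor can all cells of a minimal decomposition be rational polyhedra. Indeed, fix such cells. The requirements that each piece be largest on its cell and that $G-H=F$ form a linear system in the coefficients with rational data. A rational solution would again be a minimal decomposition. Hence no search over the decompositions compatible with a rational polyhedral complex finds a minimal decomposition of this $F$, however fine the complex is.

## 6 Tropical Consequences

Adding the same linear function to $g$ and $h$ changes neither their orders nor their difference. Integer slopes can therefore be made nonnegative. By Theorem 5.1, the least total number of monomials needed to write a tropical rational function of three variables as a fraction is not computable. By Corollary 4.2, there are fixed $k_1,k_2$ for which one cannot decide whether a bivariate tropical fraction can be rewritten with at most $k_1$ monomials in the numerator and $k_2$ in the denominator.

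Once the exponents are fixed, the existence of suitable coefficients is decidable. It follows that no computable function of the input bounds the degrees needed in a shortest representation.

## 7 Conclusion

Minimizing the pieces of a difference of max-affine functions is $\exists\mathbb R$-complete with real slopes and undecidable with integer slopes. This holds in the plane for separate budgets and in three dimensions for the total. We have not determined the complexity of minimizing the total in the plane. Our results concern exact minimization, and they do not exclude efficient approximation algorithms.

## A Technical Appendices

We normalize the equation $\ell=0$ of a line as $\ell=x-cy-s$, or as $\ell=y-s$ if the line is horizontal. Near all but finitely many points of the line, a bivariate PL function equals an affine function plus $\beta\,\ell_+$. We call $\beta$ the *bend* at that point. Statements about bends always ignore finitely many points on each line. Bends are linear in the function, and a PL function is convex if and only if all its bends are nonnegative (Brandenburg et al., 2025, Proposition 3.6).

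### A.1 Proof of Theorem 4.1

We use four lemmas, proved in Appendix A.2.

**Lemma A.1.** *Suppose that the kink set of a max-affine function $\varphi$ contains several parallel hyperplanes. Choose one further parallel hyperplane in each open slab or half-space into which they cut the space. Then $|\varphi|$ is at least the sum of the orders of the restrictions of $\varphi$ to the chosen hyperplanes.*

**Lemma A.2.** *The bend of $f_0$ equals $-1$ along each pin, lies in $[-2\Gamma,-2]$ along each level, and is nonnegative elsewhere. Moreover, $f_0$ has at most $B/k_2$ pieces.*

**Lemma A.3.** *Let $h$ be max-affine with a kink set that contains all pins and levels. Then $|h|\ge k_2$. If $|h|=k_2$, then*

$$h(x,y)=A(x,y)+\sum_{t=1}^m w_t\,(x-t)_+\qquad\text{for }y\le0, \tag{5}$$

*where $A$ is affine and all $w_t>0$. In this case, giving the value $w_t$ to the variable whose token starts on track $t$ is well defined and solves the system.*

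**Lemma A.4.** *Suppose that the system has a solution in $\mathcal R\cap[1,\infty)$ with $e=1$. Then there is a max-affine $h$ with slopes in $\mathcal R$ and $|h|\le k_2$, satisfying (5) with $w_1=1$, such that $f_0+h$ is convex and has order at most $B$.*

**Running time.** There are $O(m^3)$ pins, so $B$ is polynomial in $m$. All coefficients have polynomial bit length. Each $f_D+(-\ell_D)_+$ is max-affine with at most five pieces. Hence $f$ is a difference of two sums of polynomially many max-affine functions of bounded order. The pieces of both sums can be listed in polynomial time from the arrangement of the lines containing their kinks. The slopes are integers. The budgets depend only on the combinatorial pattern of the gates, which does not involve the coefficients $a$.

**Lower bound.** The lines $y=y_j$ are not levels. By Lemma A.2, $f$ has negative bend along all pins and levels. If $f+h$ is convex, then $h$ has positive bend there. Its kink set is closed, so it contains all pins and levels. Lemma A.3 gives $|h|\ge k_2$.

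**The scale.** Fix $y\in(-3,-\frac52)$ and put $\delta=C(y+3)>0$. At this height, only the term of the pin $\{1\}\times[-3,-2]$ depends on $x$. That term equals $-\delta+(x-1+\delta)_+-(x-1)_+$. If $h$ satisfies (5), then up to an affine function of $x$, both $f+h$ and $f_0+h$ restrict to

$$(x-1+\delta)_++(w_1-1)(x-1)_++\sum_{t=2}^m w_t(x-t)_+. \tag{6}$$

This function is convex only if $w_1\ge1$. Its order is $m+1$ if $w_1=1$, and $m+2$ if $w_1>1$.

**Statement 2 implies statement 1.** Lemma A.3 applies with $|h|=k_2$. Each $w_t$ is a difference of two $x$-slopes of $h$, so $w_t\in\mathcal R$. The $B$ lines $y=y_j$ lie in the band $-3<y<-\frac52$. They belong to the kink set of $g$, because $f$ has positive bend along them. If $w_1>1$, then (6) and Lemma A.1 give

$$|g|\ge(B+1)(m+2)>k_1.$$

Therefore $w_1=1$, which means that $e=1$. Lemma 3.1 gives a zero of $p$ in $\mathcal R^n$.

**Statement 1 implies statement 2.** Take $h$ from Lemmas 3.1 and A.4. Put $g_0=f_0+h$ and

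$$g=f+h=g_0+\sum_{j=1}^B(y-y_j)_+.$$

This function is convex and has slopes in $\mathcal R$. By (6), each line $y=y_j$ meets the interiors of at most $m+1$ cells of $g_0$. A convex cell whose interior meets $r$ of these parallel lines is cut into $r+1$ parts, and $g$ is affine on each part. Hence $|g|\le B+B(m+1)=k_1$. ∎

### A.2 Supporting Lemmas for the Proof of Theorem 4.1

**Proof of Lemma A.1.** The interior of a cell is connected and avoids the kink set, so each cell lies in one closed slab. On each open slab, $\varphi$ is the maximum of the pieces whose cells lie there. The order of the corresponding restriction is at most the number of those cells. ∎

**Proof of Lemma A.2.** Near a point in the relative interior of $D$, the function $f_D$ equals $\min(0,\ell_D)$, which has bend $-1$. Near a point outside $D$, either $\ell_D$ has constant sign, or $y\notin[y_D^-,y_D^+]$ and the first term of the maximum is inactive. In both cases $f_D$ is locally convex.

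The kinks of $f_D$ outside $D$ lie on five lines. Three are horizontal, and the bend along them is at most $2C$. The other two have $c=c_D\pm C$. By the choice of $C$, they are parallel to no pin. Since pins do not overlap, $\sum_Df_D$ has bend $-1$ along each pin and nonnegative bend elsewhere. Its horizontal bends are at most $2C|\mathcal D|=2\Gamma-2$. The second sum in (3) contributes $-2\Gamma$ along each level.

All kinks of $f_0$ lie on at most $\Lambda=6|\mathcal D|+T+1$ lines. These cut the plane into at most $\Lambda^2=B/k_2$ regions. ∎

**Proof of Lemma A.3.** The interior of a cell of $h$ avoids the levels, so it lies in one strip $\Sigma$. Its intersection with the core is convex and avoids the pins. It therefore meets at most one of the $n_\Sigma$ components. Each component is open and so meets the interior of some cell. Thus $\Sigma$ contains at least $n_\Sigma$ cells, and $|h|\ge k_2$.

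Suppose that equality holds. In every strip, cells and components then correspond bijectively. Consequently:

> $(\ast)$ The function $h$ is affine on each component. On the whole closed strip, it is the maximum of these $n_\Sigma$ affine functions.

Split the pins at their crossings, and call the resulting parts inside the cores *edges*. Across an edge with equation $\ell=0$, the piece on the right minus the piece on the left equals $w\ell$. Here $w>0$, since $h$ is convex and has a kink there. We call $w$ the *weight* of the edge. At a vertex inside a core, we can pass from the left component to the right one either below or above the vertex. This gives

$$\sum_{\text{edges below}}w\,\ell=\sum_{\text{edges above}}w\,\ell. \tag{7}$$

Consider a level $y=r$ that is not the middle level of a product gate. Both adjacent cores reach it, and one edge arrives at $(t,r)$ from each side. Both weights equal the slope jump of $h(\cdot,r)$ at $t$. We call this number the weight of track $t$ at that level. In the bottom strip, $(\ast)$ gives (5).

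We now determine what each gate does to the weights. We use local coordinates, and write $u_i$ and $u_i'$ for the weights at its bottom and top. In swap and linear gates, unused tracks are single edges and keep their weights.

*Swap gate.* The equations of the two pins are linearly independent. Hence (7) gives $u_0'=u_1$ and $u_1'=u_0$.

*Linear gate.* The lower edges have equations $x-\xi-(\xi-i)(y-\eta)/\eta$, and the upper edges are their mirror images. Applying (7) at both ends of the vertical pin gives

$$\sum_iu_i=\sum_iu_i',\qquad\sum_iu_i(\xi-i)=0=\sum_iu_i'(\xi-i).$$

So the linear constraint holds. When $\nu=2$, these equations also give $u'=u$.

*Product gate.* In each of its two cores, $m$ disjoint edges separate $m+1$ components, ordered from left to right. By $(\ast)$, up to an affine function, $h(\cdot,1)$ is the maximum of the partial sums of the $m$ increments $w\,\ell(\cdot,1)$, including the empty sum. The increments of the four tracks of the gate are

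$$\begin{aligned}
\text{from below:}\quad&u_0(x-2),\ \ u_1(x-1),\ \ u_2(x-2),\ \ u_3(x-1),\\
\text{from above:}\quad&u_0'(x-3),\ \ u_1'(x-2),\ \ u_2'(x-1),\ \ u_3'\,x.
\end{aligned}$$

An unused track $t\notin\{0,1,2,3\}$ contributes its weight times $x-t$. For $x$ near such a $t$, all earlier increments are positive and all later ones are negative. The slope jump of $h(\cdot,1)$ at $t$ therefore equals the weight of that track in both strips. So unused tracks keep their weights.

Now let $x\in[1,2]$. Increments to the left of the gate are positive and those to its right are negative. Only the five partial sums around the four displayed increments can be maximal.

From above, the signs of these increments are nondecreasing along the list. The maximum is therefore attained at the first or last partial sum. Hence $h(\cdot,1)$ has at most one breakpoint in $(1,2)$.

From below, the first and third increments are nonpositive. Up to an affine function, $h(\cdot,1)$ thus equals

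$$\max\big\{0,\ (u_0+u_1)(x-\sigma),\ (u_0+u_1)(x-\sigma)+(u_2+u_3)(x-\tau)\big\},$$

where

$$\sigma=1+\frac{u_0}{u_0+u_1},\qquad\tau=1+\frac{u_2}{u_2+u_3}. \tag{8}$$

If $\sigma<\tau$, this function has two breakpoints in $(1,2)$, a contradiction. Hence $\sigma\ge\tau$, which is equivalent to $u_0u_3\ge u_1u_2$.

*The three stages.* The first stage preserves all weights and forces tokens of the same variable to have equal weight. The second moves the weights along with the tokens. In the third, different gates act on disjoint sets of tracks, so each tests its constraint on the original weights. ∎

**Proof of Lemma A.4.** We build a weighted graph and read $h$ from it.

*The graph.* Extend the vertical pins in the two half-planes to rays. The lower ray of track 1 then contains the pin $\{1\}\times[-3,-2]$. Give each lower ray the value of its token, and propagate the weights upward. Unused tracks keep their weights, and a swap gate exchanges two weights. In a linear gate, take $u'=u$ and give the vertical pin the weight $\sum_iu_i$. Then (7) holds, because the linear constraint is satisfied.

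In a product gate, let $\ell_i$ and $\ell_i'$ be the equations of the lower and upper pins of track $i$, and let $W=\sum_iu_i$. From $P$, draw an edge of weight $u_0+u_1$ upward along $u_0\ell_0+u_1\ell_1=0$. From $Q$, draw an edge of weight $u_2+u_3$ upward along $u_2\ell_2+u_3\ell_3=0$. These lines reach height $1$ at $x=\sigma$ and $x=\tau$, as in (8).

The constraint gives $\sigma\ge\tau$, so the lines meet at a point $V$ of height in $(\frac12,1]$. Stop both edges at $V$. Continue with one edge of weight $W$ along $\sum_iu_i\ell_i=0$, up to the point $(\rho,1)$, where $\rho=1+(u_0+u_2)/W$. This edge is omitted if $V=(\rho,1)$.

Give the upper pins the weights

$$u'=(1,\ u_0+u_2-1,\ u_1+u_3-1,\ 1),$$

which lie in $\mathcal R\cap[1,\infty)$. They satisfy $\sum_iu_i'=W$ and $\sum_iu_i'(3-i)=W\rho$. The line $\sum_iu_i'\ell_i'=0$ therefore passes through $(\rho,1)$ and $S$. Join these two points by an edge of weight $W$. All added edges stay within $1\le x\le2$.

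In the resulting graph, the total weight entering each vertex equals the total weight leaving it. Equation (7) holds at every vertex off the levels. Every pin has weight at least $1$. Each strip $\Sigma$ is divided into $n_\Sigma$ faces. In particular, either strip of a product gate has five faces around the gate and $m-4$ further faces due to the unused tracks.

*The function.* For $y$ different from all vertex heights, define

$$\Phi(x,y)=\sum_{\text{edges meeting height }y}w\,\ell(x,y)_+.$$

Conservation of weight makes $\Phi$ extend continuously to the plane. By (7), it has no horizontal bend off the levels. So $\Phi$ is affine on each face of each strip, and its bend along an edge is the weight of that edge.

For a pin, $w\ell$ has its gradient in $\mathcal R^2$. For an added edge, $w\ell$ is a sum of such terms. Hence $\Phi$ has slopes in $\mathcal R$.

Let $h=\Phi+\Gamma'\sum_{r=0}^T(y-r)_+$, where the integer $\Gamma'$ is so large that every bend along a level is at least $2\Gamma$. Then $h$ is convex, has slopes in $\mathcal R$, has order at most $k_2$, and satisfies (5) with $w_1=1$. By Lemma A.2, all bends of $f_0+h$ are nonnegative. Each piece of $f_0+h$ is a piece of $f_0$ plus a piece of $h$, so there are at most $B$ of them. ∎

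### A.3 Proof of Corollary 4.2

For $d=2$, the lower bounds follow from Theorem 4.1 with (F1) and (F3). In (F3), the parameter $a$ enters as a constant of a fixed circuit, so the budgets do not depend on it. For $d>2$, add variables on which $f$ does not depend. Decompositions extend to the larger space and restrict to the plane without increasing their orders.

For the upper bounds, let the input be $f=g^\circ-h^\circ$, with $n_1$ and $n_2$ terms. If $k_1\ge n_1$ and $k_2\ge n_2$, the answer is yes. If $k_2<n_2$, then $|h|\le k_2$ already implies $|g|\le n_1n_2k_2$. The case $k_1<n_1$ is symmetric. We may therefore cap both budgets at $(n_1n_2)^2$.

Treat the coefficients of $k_1$ terms for $g$ and $k_2$ terms for $h$ as unknowns. The requirement is

$$g+h^\circ=g^\circ+h. \tag{9}$$

Each side is a maximum of polynomially many affine terms. Equality means that every term of either side is dominated by the other side. By linear programming duality, $\langle a,\cdot\rangle+b\le\max_i(\langle a_i,\cdot\rangle+b_i)$ holds everywhere if and only if some probability vector $\lambda$ satisfies

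$$\sum_i\lambda_ia_i=a,\qquad\sum_i\lambda_ib_i\ge b.$$

So (9) becomes an existential system of polynomial size, and $\mathrm{ORDERS}(\mathbb R)\in\exists\mathbb R$.

Trying the pairs $(k_1,k_2)$ in order of increasing sum and applying (F2) produces a minimal decomposition. For fixed $d,k_1,k_2$, the solvability of (9) can also be stated directly as a sentence with a fixed number of variables, so (F2) gives polynomial time.

Finally, suppose that (9) has a solution with rational slopes. Fix these slopes. Then (9) is a first-order condition on the offsets built from rational linear inequalities. By Fourier–Motzkin elimination it has a rational solution. The vectors $\lambda$ can then be chosen rational as well. Thus $\mathrm{ORDERS}(\mathbb Q)$ reduces to rational solvability of the same system. Every nonnegative rational is a sum of four rational squares, so the inequalities can be turned into equations. Summing the squares of the equations gives a single polynomial. ∎

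### A.4 Proof of Lemma 3.1

Discard unused inputs. Represent the value of every node of the circuit as a difference $u-v$ of two variables. Input $X_i$ receives the pair $(X_i^+,X_i^-)$. A constant $a$ receives the constraints $u=(|a|+a+1)e$ and $v=(|a|+1)e$. The sum, difference and product of the pairs $(u,v)$ and $(u',v')$ are represented by

$$(u+u',\ v+v'),\qquad(u+v',\ v+u'),\qquad(uu'+vv',\ uv'+vu').$$

At the output node, require $u=v$.

Introduce a new variable $s$ for every addition or multiplication in these expressions. Express $s=u+v$ by $s'=3s$, $u''=3u$ and $s'=u''+3v$, with new variables $s',u''$. Express $s=uv$ by the two inequalities $uv\ge se$ and $se\ge uv$.

Every element of $\mathcal R$ is a difference of two elements of $\mathcal R\cap[1,\infty)$, and this set is closed under addition and multiplication. This proves the first claim. All constraints are homogeneous, so a positive solution can be divided by $e$. The pairs then evaluate the circuit, which proves the second claim. ∎

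### A.5 Proofs of Theorems 5.1 and 5.2

Write $\psi_M(z)=\sum_{i=1}^M(z-i)_+$.

**Proof of Theorem 5.1.** Take $f,k_1,k_2$ from Theorem 4.1, and set

$$F(x,y,z)=f(x,y)-\psi_{k_1}(z),\qquad K=(k_1+1)k_2+k_1.$$

A decomposition $(g,h)$ of $f$ within the budgets gives the decomposition $(g,h+\psi_{k_1})$ of $F$. Its total order is at most $K$, and its slopes lie in the same ring.

Conversely, let $F=G-H$ with slopes in $\mathcal R$ and $|G|+|H|\le K$. The planes $z=1,\dots,k_1$ lie in the kink set of $H$. Choose one value of $z$ in each of the $k_1+1$ open slabs. Each gives a decomposition $\big(G(\cdot,z)+\psi_{k_1}(z),\,H(\cdot,z)\big)$ of $f$, so $|H(\cdot,z)|\ge k_2$.

Lemma A.1 now yields $|H|\ge(k_1+1)k_2$, and hence $|G|\le k_1$. Since $K<(k_1+1)(k_2+1)$, the same lemma shows that some chosen $z$ has $|H(\cdot,z)|\le k_2$. That slice is a decomposition of $f$ within both budgets and with slopes in $\mathcal R$.

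The lower bounds follow as in Appendix A.3. For the upper bounds, we may assume that $K$ is less than the number of terms in the input. We then take the disjunction of the systems for all $k_1+k_2=K$. ∎

**Proof of Theorem 5.2.** We first make $f_0$ bounded. For $y\le-3$ and for $y\ge T+1$, it depends only on $y$ and decreases outward at the rate $\Gamma_1=\Gamma(T+1)-C|\mathcal D|>0$. It is bounded on every horizontal band of finite height. Hence

$$f_1=f_0+\Gamma_1\operatorname{dist}(y,[-4,T+2])$$

satisfies $|f_1|\le L$ for an integer $L$ computable in polynomial time. It still has negative bend along all pins and levels.

Put $M=k_2+3B+1$ and $K=(M+1)k_2+3B$, so that $K<M(k_2+1)$. Define

$$E(x,y,z)=\max\{\psi_M(-z)-Lz,\ f_1(x,y)+Lz\},\qquad F(x,y,z)=E(x,y,-z)-E(x,y,z).$$

If $h$ and $f_1+h$ are max-affine, then so is

$$H=h+E=\max\{h+\psi_M(-z)-Lz,\ (f_1+h)+Lz\}. \tag{10}$$

With $G(x,y,z)=H(x,y,-z)$, this gives a decomposition of $F$. Applying it to an explicit decomposition of $f_1$, obtained as in Appendix A.1, presents $F$ in polynomial time and with integer slopes.

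Suppose that $p$ has a real zero, and take $h$ from Lemmas 3.1 and A.4. Then $f_1+h$ is convex of order at most $3B$, so (10) gives a decomposition with both orders at most $K$. A decomposition with both orders above $K$ is therefore not minimal.

Conversely, let $(G,H)$ be any decomposition of $F$ with $\min(|G|,|H|)\le K$. Since $F$ is odd in $z$, we may reflect $z$ and exchange $G$ and $H$ to arrange that $|H|\le K$. For $z\le-1$, the bound $|f_1|\le L$ gives

$$E(x,y,z)=\psi_M(-z)-Lz,\qquad E(x,y,-z)=f_1(x,y)-Lz.$$

Thus $F=f_1-\psi_M(-z)$ on this half-space.

The planes $z=-2,\dots,-M$ lie in the kink set of $H$. They cut the space into $M$ slabs, each of which contains a plane $z=\text{const}<-1$. By Lemma A.1, one of these planes carries a slice $h=H(\cdot,z)$ of order at most $k_2$. Since $f_1+h$ is convex, the kink set of $h$ contains all pins and levels. Lemma A.3 gives a positive solution of the system whose values are differences of slopes of $H$. By Lemma 3.1, $p$ has a zero over the field generated by these slopes. ∎
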